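# LSEJUMP: A Modified Newton Method for Log-Sum-Exp Minimization with Data-Independent Backward-Error Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents LSEJUMP, a deterministic modified Newton method for sums of log-sum-exp functions of linear models. Iteration bounds for regularized Newton and interior-point methods on this problem deteriorate as the smoothing vanishes or the data become badly scaled. We show that this can be avoided when accuracy is measured by backward error, and we determine the cost up to a logarithmic factor.

Suppose that the objective has $\ell$ exponential terms and is bounded below. After $O(\ell\log(2\ell/\varepsilon))$ linear solves in exact arithmetic, LSEJUMP returns an exact minimizer of a problem whose labels differ from the given ones by at most $\varepsilon$. The bound does not depend on the linear model, the offsets, the labels, or the smoothing parameters, which may be zero. With fast matrix multiplication, the total cost for $n$ unknowns is $O(n\ell^2+\ell^3\log(2\ell/\varepsilon))$ real-number operations. Conversely, every deterministic method that accesses the linear model only through linear solves and matrix-vector products needs more than $\ell/15$ of them on some problem with $n=\ell/3$ and very little smoothing. This holds already for $\varepsilon=0.1$ and a linear model with condition number at most $1.01$.

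## 1. Introduction

The subject of this paper is the problem
$$
\min_{x\in\mathbb R^n} f(x)=\sum_{k=1}^N\Big[g_{\eta^{(k)}}\big(J^{(k)}x+b^{(k)}\big)-{c^{(k)}}^{\top}J^{(k)}x\Big],\tag{1.1}
$$
where
$$
g_\eta(z)=\eta\log\big(\mathbf 1^\top\exp(z/\eta)\big)\quad(\eta>0),\qquad g_0(z)=\max_i z_i .
$$
Here $J^{(k)}\in\mathbb R^{m\times n}$, $b^{(k)},c^{(k)}\in\mathbb R^m$, and the $\eta^{(k)}\ge0$ are smoothing parameters. We write $J,b,c$ for the stacked data, which have $\ell=Nm$ rows. Special cases include multinomial logistic regression with labels $c$, unconstrained geometric programming, the dual of entropy maximization, and $\ell_1$ and $\ell_\infty$ regression. The formulation of Kan, Nagy, and Ruthotto [1], with weights $w^{(k)}>0$, is obtained by setting $\eta^{(k)}=w^{(k)}$ and multiplying $J^{(k)}$ and $b^{(k)}$ by $w^{(k)}$.

For positive smoothing parameters, the derivatives of $f$ are
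$$
\nabla f=\sum_k {J^{(k)}}^\top\big(p^{(k)}-c^{(k)}\big),\qquad
\nabla^2f=\sum_k\frac1{\eta^{(k)}}{J^{(k)}}^\top\big(\operatorname{diag}(p^{(k)})-p^{(k)}{p^{(k)}}^\top\big)J^{(k)},
$$
where $p^{(k)}$ is the softmax of $(J^{(k)}x+b^{(k)})/\eta^{(k)}$. With little smoothing, the curvature concentrates in thin layers around the kinks of a piecewise linear function. A Newton method must then locate an intersection of these layers before the gradient can become small.

We measure success by backward error. A point $x$ is an **$\varepsilon$-solution** if it is an exact global minimizer of (1.1) after $c$ is replaced by some $\tilde c$ with $\|\tilde c-c\|_2\le\varepsilon$. For smooth $f$ this means $\nabla f(x)^\top(J^\top J)^\dagger\nabla f(x)\le\varepsilon^2$, and it implies $\|\nabla f(x)\|_2\le\varepsilon\|J\|_2$. It does not by itself bound $f(x)-\inf f$.

Modified Newton methods compensate for missing curvature by shifting the Hessian. LSEMINK [1] uses a shift in the row space of the linear model and is notably robust in experiments. However, it comes with no iteration bound, and in the experiment of [1] with $\eta=10^{-5}$ it ends with gradient norm $5.65$. For the same type of shift, Doikov [2] proves a linear rate with $O(R/\eta)$ iterations per digit of the objective, where $R$ is the diameter of a sublevel set. Acceleration reduces the factor to about $(R/\eta)^{2/3}$ [2, 3].

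Interior-point methods depend on the data only logarithmically. For geometric programming, Bürgisser, Li, Nieuwboer, and Walter [4, Corollary 1.10] reach a small gradient in $O(\sqrt\ell\,\log(\cdot))$ Newton steps. Nonetheless, their logarithm contains the spread of the offsets and the inverse facet gap of the convex hull of the rows of $J$. Neither is bounded in terms of $\ell$ and $\varepsilon$.

Bounds free of the data are known for particular structures, notably matrix scaling [5] and frame scaling [6]. Those works also control the size of the numbers involved. The case $\eta=0$ is a linear program. For it there are bounds that depend only on the constraint matrix [7, 8, 9] or on the straight-line complexity of the central path [10], which can be exponential. A recent preprint [11] gives an exact strongly polynomial algorithm for linear programming, with $O(n\ell^2+\ell^{50})$ operations for $\ell$ constraints. We do not use that result.

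Here we introduce LSEJUMP, which finds an $\varepsilon$-solution of every problem (1.1) that is bounded below with $O(\ell\log(2\ell/\varepsilon))$ linear solves (Theorem 3.1). For example, take $\ell$ arbitrary real points with arbitrary positive weights, and a target in their convex hull. Within this number of solves, LSEJUMP finds a Gibbs distribution whose mean is within $\varepsilon$ times their diameter of the target. We also prove that no deterministic method that accesses $J$ through linear solves has a data-independent bound $o(\ell)$ (Theorem 4.1). In particular, the data cannot be removed from the logarithm in the $\sqrt\ell$ bounds of such methods.

The method combines the row-space shift of [1] with a logarithmic barrier, and several of its ingredients have precedents:

- Freezing rows is related to variable fixing [7].
- The long steps are a one-sided form of layered least squares steps [8], closest to the subspace version in [10].
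- Recentered proximal terms were used to make gradients small in [12].
- The step count is a discrete relative of the bound on the length of a central path by the change in the barrier [13].
- The lazy matrix updates follow [14].

The new point is that the shift converts the permitted backward error into a bound on all future movement of the iterates, for every $J$.

Section 2 describes the method. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2. LSEJUMP

Products, quotients, functions, and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $\eta\in\mathbb R^\ell$ list the smoothing parameter of each row. Let $E=I_N\otimes\mathbf 1_m$, and define
$$
A=[J,\,-E],\qquad \mathcal V=\operatorname{col}(A),\qquad P=\text{the orthogonal projector onto }\mathcal V .
$$
Note that $\mathbf 1\in\mathcal V$. We work with the shifted outputs $z=Jx-Et+b\in b+\mathcal V$, where $t\in\mathbb R^N$.

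Assume that $f$ is bounded below. Since $g_\eta\le g_0+\eta\log m$, so is its unsmoothed version. Linear programming duality then gives $y^\circ\ge0$ with $J^\top y^\circ=J^\top c$ and $E^\top y^\circ=\mathbf 1$. The method uses only $\bar y=Py^\circ$, which one linear solve produces from the known vector $A^\top y^\circ$. We have $\|\bar y\|\le\sqrt\ell$. For $\varepsilon\in(0,1)$, set
$$
K=10^6\ell^2/\varepsilon,\qquad\beta=K^{-4},\qquad\theta=K^{-9}.
$$

A state consists of $z\in b+\mathcal V$, a dual vector $y>0$, a scale $\tau>0$, a set $\mathcal I$ of *live* rows, and a subspace $\mathcal U\subseteq\mathcal V$. The rows outside $\mathcal I$ are *frozen*. On $\mathcal I$ we define
$$
s=\eta\log y-z,\qquad r=\tau s-1/y,\qquad h=\frac{y}{\sqrt{1+\tau\eta y}},
$$
and we set these three vectors to zero elsewhere. The centrality error is $\rho=\|hr\|$. For a vector $v$, we write $v_{\mathcal I}$ for $v$ with its frozen entries set to zero.

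**Newton step.** Choose any $d$ with $0.95h^2\le d\le h^2$, for instance $d=h^2$, and let
$$
\|a\|_d^2=\min_{v\in\mathcal V}\ \|\sqrt d\,(v-a)\|^2+\beta\|v\|^2 .\tag{2.1}
$$
The minimizer is $v=Au$, where $u$ solves the row-space shifted Newton equation
$$
A^\top\big(\operatorname{diag}(d)+\beta I\big)A\,u=A^\top(da).
$$
Compute
$$
\gamma=\|1/y\|_d,\qquad\alpha=\frac1{20\max\{1,\gamma\}},\qquad\tau^+=(1+\alpha)\tau,\qquad a=\tau^+s-1/y .
$$
With $v$ the minimizer of (2.1) for this $a$, update
$$
z^+=z+v/\tau^+,\qquad y^+=y+d\,(v-a).\tag{2.2}
$$

**Jump.** A jump crosses a range of scales without changing $y$. It is skipped if $\tau\|s\|>2K^3$. Otherwise, compute any
$$
v\in\operatorname*{arg\,min}_{w\in\mathcal U}\|s-w_{\mathcal I}\|.\tag{2.3}
$$
While $\tau\|v\|>K^8$, reject $v$, replace $\mathcal U$ by $\mathcal U\cap v^\perp$, and solve (2.3) again. For the accepted $v$, let $\omega=\|s-v_{\mathcal I}\|$. If $\omega=0$, replace $z$ by $z+v$ and terminate. Otherwise, update
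$$
\tau^+=\tau+\frac1{K\omega},\qquad z^+=z+(1-\tau/\tau^+)\,v .\tag{2.4}
$$

**Start.** Put $\mu=K^2$, $v=\mathbf 1/K$, $y=\bar y+K\mathbf 1$, and $\delta=1/(40\sqrt\ell)$. While $\mu>K^{-3}$, update
$$
\mu^+=\frac{\mu}{1+\delta},\qquad v^+=\operatorname*{arg\,min}_{w\in\mathcal V}\ \|yw-\mathbf 1\|^2+\mu^+\|w-(1+\delta)v\|^2,\qquad y^+=y(2-yv^+).\tag{2.5}
$$
Let $\sigma=\|b\|_\infty+\|\eta\|_\infty$, or $\sigma=1$ if this number is zero. Set $\tau=1/(K^2\sigma)$, $z=b-v/\tau$, $\mathcal I=\{1,\dots,\ell\}$, and $\mathcal U=\mathcal V$.

> **Algorithm 1. Outline of LSEJUMP for (1.1)**
>
> 1. Compute $\bar y$ and the starting state.
> 2. While $\mathcal I\ne\emptyset$, run one *epoch*:
>    - (a) Attempt a jump. If it terminates, go to step 3.
>    - (b) While $h_i>\theta$ for all $i\in\mathcal I$, take a Newton step.
>    - (c) Remove from $\mathcal I$ every row with $h_i\le\theta$.
> 3. Output $x$ such that $z=Jx-Et+b$ for some $t$.

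By a *linear solve* we mean the computation of $\bar y$ or the solution of one of the least squares problems (2.1), (2.3), and (2.5).

## 3. Proof of the Complexity Bounds

The main result is the following.

**Theorem 3.1.** *Assume that $f$ in (1.1) is bounded below. Let $\varepsilon\in(0,1)$ and $\Lambda=\log(2\ell/\varepsilon)$. In exact arithmetic, the following statements hold.*

1. *LSEJUMP returns an $\varepsilon$-solution after $O(\ell\Lambda)$ linear solves.*
2. *With fast matrix multiplication, it can be implemented with $O(n\ell^2+\ell^3\Lambda)$ arithmetic operations, comparisons, square roots, and logarithms.*
3. *Suppose that $\eta>0$, and let $\Gamma=\sigma/\min_i\eta_i$. If the jumps are omitted whenever $\log\Gamma\le\ell\log K$, an $\varepsilon$-solution is returned after $O\big(\sqrt{\ell\Lambda(\Lambda+\log\Gamma)}\big)$ linear solves.*

*The implied constants are absolute.*

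Part 3 recovers the $\sqrt\ell$ behavior of interior-point methods for moderate data. It has no dependence on $J$, and $\log\Gamma$ enters only under a square root.

The proof rests on six lemmas. We use throughout that $\log K=\Theta(\Lambda)$. Since the columns of $E$ lie in $\mathcal V$, every $y$ satisfies
$$
\|E^\top y-\mathbf 1\|=\|E^\top(Py-\bar y)\|\le\sqrt m\,\|Py-\bar y\|.\tag{3.1}
$$
In particular, $y>0$ and $\|Py-\bar y\|\le2/K$ together imply $y\le2$.

**Lemma 3.2 (Starting Point).** *The start takes $O(\sqrt\ell\Lambda)$ solves. It produces $y>0$ with $\|Py-\bar y\|\le1/K$ and $\rho\le0.005$.*

*Proof.* We show that (2.5) preserves
$$
y>0,\qquad\|yv-\mathbf 1\|\le1/400,\qquad Py=\bar y+\mu v .
$$
These conditions hold initially, where $yv-\mathbf 1=\bar y/K$. They imply $v>0$, and hence
$$
\mu\|v\|^2=v^\top(y-y^\circ)\le v^\top y\le2\ell .
$$
Comparing $v^+$ with the candidate $w=v$ gives
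$$
\|yv^+-\mathbf 1\|^2\le400^{-2}+2\ell\delta^2<1/400 .
$$
Thus $y^+>0$, and $y^+v^+-\mathbf 1=-(yv^+-\mathbf 1)^2$ has norm at most $1/400$. The optimality condition for $v^+$ reads $P(y^+-y)=\mu^+v^+-\mu v$, which preserves the third condition.

The loop ends after $O(\sqrt\ell\log K)$ updates, with $\|Py-\bar y\|\le\sqrt{2\ell\mu}\le1/K$. Then $y\le2$ and $|y\log y|\le2$. Since $h\le y$,
$$
\rho\le\|yv-\mathbf 1+\tau y(\eta\log y-b)\|\le1/400+2\sqrt\ell/K^2\le0.005.\qquad\square
$$

The next lemma shows that a step with small $\alpha$ causes a large decrease in the potential $\Phi=\sum_{i=1}^\ell\log y_i$.

**Lemma 3.3 (Newton Step).** *If $\rho\le0.01$, the step (2.2) satisfies*
$$
\|y^+/y-\mathbf 1\|\le0.061,\qquad\|z^+-z\|\le K^2/\tau,\qquad\|P(y^+-y)\|\le K^{-2},\qquad\rho^+\le0.008,\tag{3.2}
$$
$$
1/\alpha\le500\alpha+1000(\Phi-\Phi^+).\tag{3.3}
$$

*Proof.* The quantity $\|a\|_d$ is the distance from $(\sqrt d\,a,0)$ to a fixed subspace, so it is a seminorm. It depends only on $a_{\mathcal I}$, and $\|r\|_d\le\rho$. On $\mathcal I$ we have $a=(1+\alpha)r+\alpha/y$. Therefore $\lambda=\|a\|_d$ satisfies
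$$
|\lambda-\alpha\gamma|\le0.0105,\qquad\text{and so}\qquad\lambda\le0.061 .
$$
Put $\nu=\sqrt d\,(v-a)$ and $\xi=y^+/y-\mathbf 1$. Then $\lambda^2=\|\nu\|^2+\beta\|v\|^2$, and $|\xi|\le|\nu|$ because $\sqrt d\le h\le y$. Optimality in (2.1) gives $P(y^+-y)=-\beta v$. These facts prove the first three bounds in (3.2).

For the fourth, fix a live row and drop its index. Let
$$
\kappa=\tau^+\eta y,\qquad\chi=(1+\kappa)d/y^2\in[0.95,1.05].
$$
Then
$$
r^+=a-v+\frac1y\Big(\kappa\log(1+\xi)+\frac{\xi}{1+\xi}\Big)=(\chi-1)(v-a)-\frac ey,
$$
where $e=\kappa(\xi-\log(1+\xi))+\xi^2/(1+\xi)$. Since $\xi/(1+\xi)\le\log(1+\xi)\le\xi$,
$$
0\le e\le\frac{(1+\kappa)\xi^2}{1+\xi}=\frac{\chi\nu^2}{1+\xi}.
$$
The function $h$ decreases in $\tau$ and increases in $y$, while $h/y$ does not increase in $y$. Hence $h^+\le1.061h\le1.1\sqrt d$. Also $h^+\le y(1+\xi)$. Thus $|h^+r^+|\le0.055|\nu|+1.05\nu^2$, and
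$$
\rho^+\le0.055\lambda+1.05\lambda^2\le0.008 .
$$

Finally, $a^\top(y^+-y)=v^\top(y^+-y)-\|\nu\|^2=-\lambda^2$, and $|r^\top(y^+-y)|\le\rho\lambda$. Consequently,
$$
\alpha(\Phi^+-\Phi)\le\alpha\,\mathbf 1^\top\xi\le-\lambda^2+0.0105\lambda .
$$
If $\gamma\ge1$, then $\lambda\ge0.0395$ and the right side is at most $-0.001$. If $\gamma<1$, then $\alpha=0.05$ and the right side is at most $0.0105^2/4$. In both cases it is at most $\alpha^2/2-0.001$, which gives (3.3). $\square$

**Lemma 3.4 (Jump).** *Suppose that $y\le2$. A jump moves $z$ by at most $K^8/\tau$. Unless it terminates the method, it increases $\rho$ by at most $2/K$, and the resulting state $(z^0,y^0,\tau^0)$ satisfies*
$$
\tau^0\|s^0-w_{\mathcal I}\|\ge\frac1{2K}\qquad\text{for all }w\in\mathcal V\text{ with }\tau^0\|w\|\le K^3.\tag{3.4}
$$
*This includes the case in which the jump is skipped.*

*Proof.* The movement bound follows from the acceptance test. If the jump is skipped, the left side of (3.4) exceeds $K^3$.

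Otherwise, (2.4) gives $r^+=r+(\tau^+-\tau)(s-v_{\mathcal I})$. The added vector has norm $1/K$, and $h^+\le h\le2$. This proves the bound on $\rho$.

A minimizer of (2.3) has $\|v_{\mathcal I}\|\le\|s\|$, because $v_{\mathcal I}$ is an orthogonal projection of $s$. Every rejected vector, normalized to a unit vector $q$, therefore has $\|q_{\mathcal I}\|\le2K^{-5}$. This remains true as $\mathcal I$ shrinks. The normalized vectors rejected so far form an orthonormal basis of $\mathcal V\cap\mathcal U^\perp$.

Let $w'$ be the projection of $w$ onto $\mathcal U$. Then $\|(w-w')_{\mathcal I}\|\le2\sqrt\ell K^{-5}\|w\|$. Moreover, $\|s^0-w'_{\mathcal I}\|\ge\omega$ by (2.3), and $\tau^0\omega\ge1/K$ by (2.4). Hence
$$
\tau^0\|s^0-w_{\mathcal I}\|\ge1/K-2\sqrt\ell/K^2\ge1/(2K).\qquad\square
$$

**Lemma 3.5 (Step Count).** *LSEJUMP terminates after at most $\ell$ epochs and $T\le890\,\ell\log K<K$ Newton steps. Until it terminates, $\rho\le0.01$, $0<y\le2$, and $\|Py-\bar y\|\le2/K$.*

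*Proof.* Cut the run off if it reaches $\lfloor K\rfloor$ Newton steps. Each completed epoch freezes a row, so there are at most $\ell$ epochs. The stated invariants follow by induction from Lemmas 3.2–3.4. Indeed, a Newton step leaves $\rho\le0.008$, freezing does not increase $\rho$, and all jumps together add at most $2\ell/K\le0.002$. The total change in $Py$ after the start is at most $1/K$.

Consider an epoch that contains a Newton step. Let $(z^0,y^0,\tau^0)$ be the state after its jump, and let $(z,y,\tau)$ be the state before its last Newton step. Both states have $h_i>\theta$ on $\mathcal I$. So, for $i\in\mathcal I$,
$$
\theta<y_i,\,y_i^0\le2,\qquad\tau\eta_i\le\frac{y_i}{h_i^2}\le\frac2{\theta^2},\qquad\tau|s_i|\le\frac1{y_i}+\frac\rho{h_i}\le\frac2\theta .\tag{3.5}
$$
By (3.2), the vector $w=z-z^0$ satisfies $\tau^0\|w\|\le K^3$. On $\mathcal I$ we have $s^0-w=s+\eta\log(y^0/y)$. Since $\log(2/\theta)\le1/\theta$, (3.5) yields
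$$
\tau\|s^0-w_{\mathcal I}\|\le4\sqrt\ell\,\theta^{-3}.
$$
Comparison with (3.4) gives $\tau/\tau^0\le8\sqrt\ell K^{28}$. The product of the factors $1+\alpha$ over the epoch is thus at most $K^{29}$.

Let $S$ be the sum of $\alpha$ over all Newton steps. Since $\alpha\le1.05\log(1+\alpha)$,
$$
S\le31\,\ell\log K.\tag{3.6}
$$
An entry $y_i$ changes only when it exceeds $\theta$, and then by at most $6.1\%$. The total decrease in $\Phi$ is therefore at most $\ell\log(2/(0.9\theta))\le10\,\ell\log K$. By the Cauchy–Schwarz inequality and (3.3),
$$
T^2\le\Big(\sum\alpha\Big)\Big(\sum\frac1\alpha\Big)\le S\,\big(500S+10^4\,\ell\log K\big).\tag{3.7}
$$
Together with (3.6), this gives $T\le890\,\ell\log K$. Since $\ell\le\sqrt K/1000$ and $\log K\le\sqrt K$, we get $T\le0.89K<\lfloor K\rfloor$. The cutoff is never reached. $\square$

Let $\hat z$ and $y$ be the final vectors. If $\eta_i>0$, define $\hat y_i=\exp(\hat z_i/\eta_i)$. If $\eta_i=0$, define $\hat y_i=0$ for a frozen row and $\hat y_i=y_i$ for a live row.

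**Lemma 3.6 (Frozen Rows).** *Every row satisfies $|\hat y_i-y_i|\le2\theta$. If $\eta_i=0$, then also $\hat z_i\le0$ and $\hat y_i\hat z_i=0$.*

*Proof.* A row remains live only if a jump ends with $\omega=0$. Then $\hat z_i=\eta_i\log y_i$, and the claims follow.

Now fix a frozen row, drop its index, and take $z,\tau,h$ at the moment of freezing. Its value $y$ never changes again. By Lemmas 3.3–3.5,
$$
\tau|\hat z-z|\le K^3+\ell K^8 .
$$
Let $\hat s=\eta\log y-\hat z$ and $\kappa=\tau\eta y$. Since $h\le K^{-9}$ and $\rho\le0.01$, we have $h\,|\tau\hat s-1/y|\le1/2$. Equivalently,
$$
|\tau y\hat s-1|\le\tfrac12\sqrt{1+\kappa}.
$$

If $\kappa\le3$, then $\hat s\ge0$. Hence $0\le\hat y\le y\le2h$, and $\hat z\le0$ when $\eta=0$.

If $\kappa>3$, then
$$
\Big|\frac{\hat s}\eta\Big|\le\frac{\sqrt{1+\kappa}}\kappa\le\frac4{3\sqrt{1+\kappa}}\le\frac23 .
$$
We have $\hat y=y\exp(-\hat s/\eta)$, and $|\exp(t)-1|\le\frac32|t|$ for $|t|\le\frac23$. It follows that $|\hat y-y|\le2y/\sqrt{1+\kappa}=2h\le2\theta$. $\square$

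The last lemma uses two known facts. Matrices of order $k$ can be multiplied, and inverted if nonsingular, in $O(k^{2.4})$ operations [15, 16]. Given such a matrix and its pseudoinverse, the pseudoinverse of any rank-one modification can be computed in $O(k^2)$ operations [17].

**Lemma 3.7 (Arithmetic Cost).** *LSEJUMP can be implemented with $O(n\ell^2+\ell^3\Lambda)$ operations.*

*Proof.* An orthonormal basis $V$ of $\mathcal V$, the vector $\bar y$, and the final recovery of $x$ cost $O(n\ell^2+\ell^3)$. The start costs $O(\ell^{2.9}\Lambda)$.

Let $M$ be the orthogonal projector onto $\mathcal U$ with its frozen rows set to zero. Then $M^\dagger s$ solves (2.3). Each rejection and each frozen row modifies $M$ by a matrix of rank at most one. There are at most $2\ell$ such events, so all jumps cost $O(\ell^3)$.

For the Newton steps, a *refresh* sets $d^0=0.975h^2$ and stores
$$
V\big(V^\top(\operatorname{diag}(d^0)+\beta I)V\big)^{-1}V^\top
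$$
at cost $O(\ell^{2.4})$. Refresh before the first step. Before each later step, call row $i$ *exceptional* if $d_i^0\notin[0.95h_i^2,h_i^2]$, and refresh if there are more than $\ell^{0.8}$ such rows. Use $d_i=h_i^2$ on exceptional rows and $d_i=d_i^0$ elsewhere. The Woodbury formula then solves (2.1) in $O(\ell^2+\ell^{0.8\cdot2.4})=O(\ell^2)$ operations.

It remains to count the refreshes. An exceptional row has either been frozen since the last refresh or seen $\log h_i$ change by more than $0.012$. Split each change of $\log h_i$ into the part caused by $\tau$ and the part caused by $y$.

Since $y\le2$, raising $\tau$ to $\tau^+$ changes $\log h_i$ by at most
$$
\tfrac12\log\frac{1+2\tau^+\eta_i}{1+2\tau\eta_i}.
$$
By (3.5), these terms sum to $O(\Lambda)$ up to the last Newton step at which row $i$ is live. So each row is exceptional at only $O(\Lambda)$ refreshes because of freezing or a $\tau$-part above $0.006$. At most $O(\ell^{0.2}\Lambda)$ refreshes involve $\ell^{0.8}/2$ or more such rows.

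By (3.2), the $y$-part has Euclidean norm at most $0.07$ per Newton step. After $j$ steps it exceeds $0.006$ in only $O(j^2)$ rows. Every other refresh after the first is therefore preceded by $\Omega(\ell^{0.4})$ Newton steps since the previous one.

There are thus $O(\ell^{0.6}\Lambda)$ refreshes in all, and they cost $O(\ell^3\Lambda)$. $\square$

We can now assemble these results.

*Proof of Theorem 3.1.* Lemmas 3.5 and 3.6 give $\|P\hat y-\bar y\|\le3/K$. By (3.1), every block of $\hat y$ has a positive sum. Dividing each block by its sum gives a vector $p$ with
$$
\|p-\hat y\|\le\|E^\top\hat y-\mathbf 1\|\le3\sqrt m/K .
$$
Block $k$ of $\hat z$ differs from $J^{(k)}x+b^{(k)}$ by a multiple of $\mathbf 1$. If $\eta^{(k)}>0$, then $p^{(k)}$ is the corresponding softmax vector. If $\eta^{(k)}=0$, then $p^{(k)}$ is supported on maximal entries, by Lemma 3.6. In both cases $p^{(k)}\in\partial g_{\eta^{(k)}}(J^{(k)}x+b^{(k)})$.

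Set $\tilde c=c+Pp-\bar y$. Then $J^\top(p-\tilde c)=0$, so $x$ minimizes (1.1) with labels $\tilde c$. Moreover,
$$
\|\tilde c-c\|\le3(1+\sqrt m)/K\le\varepsilon .
$$
Each Newton step uses two solves. The jumps use at most $\ell$ accepted and $\ell$ rejected solves. With Lemmas 3.2 and 3.5, this proves part 1. Part 2 is Lemma 3.7.

For part 3, the case $\log\Gamma>\ell\log K$ follows from part 1. In the other case, note that the jumps were needed only to prove (3.6). Without them, $\tau$ starts at $1/(K^2\sigma)$ and, by (3.5), never exceeds $2.1K^{18}/\min_i\eta_i$. Hence
$$
S\le1.05\,(21\log K+\log\Gamma),
$$
which implies (3.6). The analysis therefore remains valid, and (3.7) gives the stated bound. $\square$

## 4. Proof of Near-Optimality

We now consider methods that know all the data except $J$. A **query** is a homogeneous linear system with fewer equations than unknowns. The unknowns are $x\in\mathbb R^n$, $y\in\mathbb R^\ell$, and an auxiliary vector $t$ of any length. Each equation is a linear form in $(x,y,t,Jx,J^\top y)$ chosen by the method. The answer is a nonzero solution together with $Jx$ and $J^\top y$. The method must succeed whichever solution is returned, and all other computation is free.

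A nonsingular inhomogeneous system is posed by multiplying its right-hand side by an auxiliary unknown. Thus one query computes a product with $J$ or $J^\top$, or solves a nonsingular Newton system with matrix $J^\top HJ+M$ for arbitrary known $H$ and $M$.

LSEJUMP fits this model when $A$ has full column rank, as it does in the instances below. Only the optimality system of (2.3) can then be singular. An answer whose homogenizing unknown is zero gives a nonzero $v\in\mathcal U$ with $v_{\mathcal I}=0$. Treating it as a rejected vector leaves the count of solves unchanged.

Since $n$ products reveal $J$, a lower bound of order $n$ is the strongest possible in this model.

**Theorem 4.1.** *Let $n=N\ge5$ and $m=3$, and let all smoothing parameters equal a given $\eta\in[0,4^{-N^2}]$. There are vectors $b,c$ and a family of matrices $J$, each with condition number at most $1.01$ and with $f$ bounded below, for which the following holds. Every deterministic method that returns a $0.1$-solution throughout the family makes more than $N/5=\ell/15$ queries in the worst case.*

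Symbols introduced from here on are local to this section. Let $\vartheta=2^{-N}$. For $G\in\mathbb R^{N\times N}$ with $\|G\|\le N\vartheta^2$, define block $j$ by
$$
J^{(j)}x+b^{(j)}=\big(0,\ \zeta_j-x_j,\ -\zeta_j-x_j\big)^\top,\qquad\zeta=Gx+e_1,\qquad c^{(j)}=\big(\tfrac12,\tfrac14,\tfrac14\big)^\top .
$$
Then $J^\top J=2(I+G^\top G)$, which gives the bound on the condition number. The objective is bounded below because each $c^{(j)}$ is a probability vector.

For $y\in\mathbb R^{3N}$, let $y_{[2]}$ and $y_{[3]}$ collect the second and third entries of the blocks, and put $\tilde y=y_{[2]}-y_{[3]}$. Then
$$
J^\top y=G^\top\tilde y-y_{[2]}-y_{[3]}.
$$
Let $x^*(G)$ be the unique fixed point of the contraction $x\mapsto|Gx+e_1|$, and let $\zeta^*(G)=Gx^*(G)+e_1$.

**Lemma 4.2 (Absolute Value Equation).** *Every $0.1$-solution $x$ satisfies $\|x-x^*(G)\|\le4\sqrt N\eta$.*

*Proof.* Let $c'$ be the perturbed labels. Let $p$ stack subgradients of the blocks such that $y=p-c'$ satisfies $J^\top y=0$. Then $\|\tilde y\|_\infty\le1.2$, so
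$$
\|y_{[2]}+y_{[3]}\|_\infty=\|G^\top\tilde y\|_\infty\le1.2N^{3/2}\vartheta^2\le0.05 .
$$
Hence $p_2^{(j)}+p_3^{(j)}\in[\frac14,\frac34]$ for every $j$.

If $\eta=0$, this forces $x_j=|\zeta_j|$. If $\eta>0$, it gives
$$
\exp\big((\zeta_j-x_j)/\eta\big)+\exp\big((-\zeta_j-x_j)/\eta\big)\in[\tfrac13,3],
$$
so $\big|x_j-|\zeta_j|\big|\le\eta\log6\le2\eta$. In both cases $\|x-x^*\|\le2\sqrt N\eta+\|G\|\,\|x-x^*\|$, and the claim follows. $\square$

We construct a resisting oracle in the sense of [18]. After $k\le N/5$ answers, let $X$ be the span of the returned vectors $x$, and let $Y$ be the span of the returned vectors $\tilde y$. All earlier answers remain valid if $G$ is replaced by $G+uw^\top$ with $u\perp Y$ and $w\perp X$.

The oracle keeps a set $C$ of pivot positions, initially empty. Whenever $Y$ grows, it takes a nonzero vector of $Y$ that vanishes on $C$, scales an entry of largest modulus to $1$, and adds that position to $C$. These vectors form a basis of $Y$ that is unit triangular on $C$ and has entries of modulus at most $1$.

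For each $u$ there is thus a unique vector $\Pi u$ supported on $C$ with $u-\Pi u\perp Y$. The map $\Pi$ is a projection with kernel $Y^\perp$. Back substitution gives $\|\Pi u\|_1\le2^k\|u\|_1$, and hence
$$
1+\|\Pi\|\le1+2^{N/5}\sqrt N\le1/\vartheta .
$$

The oracle also keeps a matrix $G$ that is consistent with all answers, and a set $F\subseteq\{2,\dots,N\}\setminus C$, such that
$$
\|G\|\le k\vartheta^2,\qquad\operatorname{dist}(x^*(G),X)\ge\vartheta^{5k},\qquad\zeta^*(G)=0\text{ on }F,\qquad|F|\ge N-1-2k.\tag{4.1}
$$
For $k=0$, take $G=0$ and $F=\{2,\dots,N\}$. Given such a state, put $\delta=\vartheta^{5k+4}$. Let $w\perp X$ be the unit vector with $w^\top x^*(G)=\operatorname{dist}(x^*(G),X)$.

**Lemma 4.3 (Hidden Perturbations).** *For each $j\in F$ and each sign, there is a vector $u\perp Y$ with $\|u\|\le\vartheta^2$ such that $\zeta^*(G+uw^\top)$ agrees with $\pm\delta e_j$ on $F$.*

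*Proof.* Write $x^*=x^*(G)$ and $\zeta^*=\zeta^*(G)$. The map
$$
\Delta\mapsto\pm\delta(I-\Pi)e_j+\Pi G\big(|\zeta^*+\Delta|-|\zeta^*|\big)
$$
has Lipschitz constant at most $N\vartheta\le\frac12$. Its fixed point $\Delta$ has norm at most $2\delta/\vartheta$ and agrees with $\pm\delta e_j$ outside $C$.

Put $x'=|\zeta^*+\Delta|$. Then $w^\top x'\ge\vartheta^{5k}-\|\Delta\|\ge\vartheta^{5k}/2$. Define
$$
u=\frac{\Delta-G(x'-x^*)}{w^\top x'} .
$$
The fixed-point equation gives $\Pi u=0$, so $u\perp Y$. Also $\|u\|\le8\vartheta^3\le\vartheta^2$. Finally, $(G+uw^\top)x'+e_1=\zeta^*+\Delta$. Thus $x'=x^*(G+uw^\top)$ and $\zeta^*(G+uw^\top)=\zeta^*+\Delta$. $\square$

**Lemma 4.4 (One More Query).** *If $k+1\le N/5$, any query can be answered so that (4.1) holds for $k+1$.*

*Proof.* Index the $2|F|$ matrices of Lemma 4.3 by $i=(j,\pm)$. Write $G_i=G+u_iw^\top$ and $x_i^*=x^*(G_i)$. For each $G_i$, choose a nonzero solution $(x_i,y_i,t_i)$ of the query.

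Suppose first that some $i=(j,\pm)$ has
$$
\operatorname{dist}\big(x_i^*,X+\operatorname{span}(x_i)\big)\ge\vartheta\delta=\vartheta^{5(k+1)}.
$$
Adopt $G_i$ and return its solution. Remove $j$ and the new pivot, if there is one, from $F$. This establishes (4.1) for $k+1$.

Otherwise, the solutions can be rescaled, possibly by zero, so that
$$
x_i=x_i^*+\xi_i+r_i,\qquad\xi_i\in X,\qquad\|r_i\|<\vartheta\delta .
$$
Consider the following conditions on scalars $a_i$:
$$
\sum_ia_i(w^\top x_i)\,u_i=0,\qquad\sum_ia_i\,u_i^\top\tilde y_i=0,\qquad\sum_ia_i\,w^\top x_i=0,\qquad\sum_ia_i\,\xi_i=0 .
$$
They amount to at most $N+k+2$ linear equations. Since $N\ge5k+5$, this is fewer than $2|F|$. So there is a solution with $\max_i|a_i|=1$.

Put $(x,y,t)=\sum_ia_i(x_i,y_i,t_i)$. The first two conditions give
$$
Gx=\sum_ia_iG_ix_i,\qquad G^\top\tilde y=\sum_ia_iG_i^\top\tilde y_i .
$$
By linearity, $(x,y,t)$ solves the query for the unchanged matrix $G$.

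We claim that $x\ne0$. If $x=0$, then $Gx=0$ as well. The fourth condition and $G_i\xi_i=G\xi_i$ then imply
$$
\sum_ia_ix_i^*=-\sum_ia_ir_i,\qquad\sum_ia_iG_ix_i^*=-\sum_ia_iG_ir_i .
$$
For $j\in F$, the $j$th entries of the two left sides are $\delta(a_{j,+}+a_{j,-})$ and $\delta(a_{j,+}-a_{j,-})$. Both right sides have norm less than $2N\vartheta\delta\le\delta$. This forces $|a_i|<1$ for every $i$, a contradiction.

Keep $G$ and return $(x,y,t)$. The third condition gives $w\perp X+\operatorname{span}(x)$, so the distance in (4.1) does not decrease. Removing the new pivot, if there is one, from $F$ completes the step. $\square$

*Proof of Theorem 4.1.* Suppose that a method always stops after at most $N/5$ queries, and answer them by Lemma 4.4. When it stops, $F$ is nonempty. Lemma 4.3 provides a second matrix $G'$ in the family that is consistent with every answer and satisfies
$$
\|x^*(G')-x^*(G)\|\ge\delta\ge\vartheta^{N+4}>8\sqrt N\,\vartheta^{2N}\ge8\sqrt N\eta .
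$$
By Lemma 4.2, the output cannot be a $0.1$-solution for both $G$ and $G'$. $\square$

## 5. Conclusion

LSEJUMP reaches backward error $\varepsilon$ on every log-sum-exp problem that is bounded below with $O(\ell\log(2\ell/\varepsilon))$ linear solves, however small the smoothing and however the data are scaled. The row-space shift limits the future movement of the iterates, which makes it safe to freeze rows. The jumps cross the ranges of scale in which no row can be frozen, and one potential bounds the Newton steps of all epochs together. For deterministic methods that access the linear model through linear solves, the worst-case dependence on $\ell$ is optimal up to the logarithmic factor.

These are results in exact arithmetic. The constants are large, and no claim is made about bit complexity, floating-point behavior, or practical speed. We leave open whether randomization can beat the lower bound, and whether $\ell$ can be replaced by the rank of $J$ when there are many more terms than unknowns.
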